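# Sparse Fair Graphs Fit Graph-Stationary Data Only Below the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Signals that are stationary on a biased graph may also be stationary on a fair one. We ask *how many edges such a fair explanation needs*, which is the optimal value of the sparse program behind Fair Spectral Templates (FairSpecTemp). For random $d$-regular graphs with prescribed numbers of neighbors in each group, the answer has a phase transition in one homophily eigenvalue $\mu$. If $\mu<2\sqrt{d-1}$, an exactly fair graph of bounded average degree fits the data, and we determine the best accuracy of such graphs. If $\mu\ge 2\sqrt{d-1}$, the degree must grow polynomially, and sparse fair graphs place a vanishing share of their weight on the true edges. We find the growth exponent exactly over a polynomial range of sample sizes, where *more data force a denser fair graph*. The results cover both group and individual fairness and any fixed number of groups. They rest on a rigidity theorem: every sparse nonnegative matrix that nearly commutes with the adjacency matrix is close to a mixture of non-backtracking walk matrices.

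## 1. Introduction

Graph stationarity links a network to its nodal data by requiring that the adjacency matrix commute with the signal covariance. Several graphs may meet this requirement, so one usually selects the sparsest (Segarra et al., 2017). Navarro et al. (2025) add the requirement that the estimate be fair with respect to a partition of the nodes into sensitive groups. Their method, FairSpecTemp, starts from the sparsest graph that nearly commutes with the covariance and has small bias.

When the true graph is biased, this asks for a second explanation of the data that is both fair and sparse. A dense fair explanation is often trivial, since the complete graph is group-fair and commutes with every regular graph. We study whether a sparse one exists, and what it retains of the true network. Our contributions are the following.

1. We describe the sparse graphs that fit stationary data from a random regular graph with planted groups. Up to a small error, the weight of an edge can depend only on the distance between its endpoints in the true graph (Theorem 1).
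2. We locate the threshold for sparse fair explanations at $\mu=2\sqrt{d-1}$. Above it, we give upper and lower bounds on the degree whose exponents match for degrees up to $N^{1/20}$ (Theorem 2 and Corollary 1).
3. We compute the optimal $\ell_1$ error of a sparse fair explanation. At and above the threshold, it is the largest error possible (Theorem 3).

### 1.1 Related Work

#### 1.1.1 Estimating Fair Graphs

The closest work is that of Navarro et al. (2025), whose metrics and program we use. They bound the estimation error in terms of the bias of the target, as Navarro et al. (2024) do for Gaussian graphical models. Neither paper evaluates the sparsity of the fair solution. Liu et al. (2023) give conditions under which spectral template programs without fairness constraints are infeasible. Marey et al. (2026) measure bias at each graph distance for link prediction. In our problem, bias at each distance emerges from the stationarity constraint.

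#### 1.1.2 Matrices That Commute with a Graph

Doubly stochastic matrices that commute with an adjacency matrix are called fractional automorphisms (Tinhofer, 1986; Baptista et al., 2026). Random regular graphs have no nontrivial automorphisms (Kim et al., 2002), and for large constant degree they have no approximate ones (Goldreich and Wigderson, 2021). D'Ascenzo and Michielan (2026) study the best alignment of two independent such graphs. These results on random graphs concern permutations. Theorem 1 allows arbitrary weights and polynomially many entries per row, where nontrivial solutions do exist. Its last counting step is a first-moment argument of the kind used in that literature.

#### 1.1.3 Non-Backtracking Polynomials

Our graph model is the equitable, or regular, block model (Newman and Martin, 2014; Brito et al., 2016). Its Kesten–Stigum threshold is $|\mu|=2\sqrt{d-1}$, where the group eigenvalue leaves the bulk of the spectrum. Non-backtracking polynomials are used to study that threshold by Banks et al. (2021). Their nonnegative combinations underlie the linear programming bounds of Nozaki (2015). The sign changes we use are an instance of a general fact about linear recurrences (Bell and Gerhold, 2007). What is new here is that these polynomials account for *all* sparse explanations of the data.

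## 2. Preliminaries

### 2.1 Notation

For a matrix $X$, $\|X\|_0$ counts its nonzero entries and $\|X\|_1$ sums their absolute values. Multiplication by a doubly stochastic matrix does not increase $\|\cdot\|_1$. We write $[X,Y]=XY-YX$. An event holds with high probability (w.h.p.) if its probability tends to one as the number of nodes $N$ grows. Implicit constants depend only on fixed parameters, and $N$ is always large.

### 2.2 Fair Graph Estimation

The nodes form $G\ge2$ groups with sizes $N_g$ and indicator vectors $z_g$. Let $Z=[z_1,\dots,z_G]$ and $u_g=z_g/N_g$. The valid graphs are
$$\mathcal S=\{S\in\mathbb R^{N\times N}: S=S^\top,\ S\ge0,\ \operatorname{diag}(S)=0,\ S\mathbf 1\ge\mathbf 1\}.$$
Let $a_{gh}=z_g^\top Sz_h/(N_g(N_h-1_{\{g=h\}}))$ be the average weight between groups $g$ and $h$. The group-wise and node-wise biases are
$$R_{\rm G}(S)=\frac{1}{G^2-G}\sum_{g\ne h}(a_{gg}-a_{gh})^2,\qquad R_{\rm N}(S)=\frac1{GN}\sum_g\Big\|Su_g-\frac1{G-1}\sum_{h\ne g}Su_h\Big\|_2^2 .$$
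Throughout, $R$ is either of these. Given a covariance $C$, the least average degree of a fair explanation is
$$D^*(\epsilon,\tau)=\min\big\{\|S\|_0/N:\ S\in\mathcal S,\ \|[C,S]\|_F\le\epsilon,\ R(S)\le\tau^2\big\},\tag{1}$$
with $D^*=\infty$ if nothing is feasible. This is the $\ell_0$ form of FairSpecTemp. Section 4.3 treats the sample covariance.

### 2.3 Graph and Signal Model

**Assumption 1.**

- *(A1)* $B$ is a fixed irreducible $G\times G$ matrix of nonnegative integers with row sums $d$ and $B_{11}\ge3$. The group proportions $\pi_g=N_g/N$ are fixed and satisfy $\pi_gB_{gh}=\pi_hB_{hg}$. Each $N_g$ is even.
- *(A2)* $A$ is the adjacency matrix of a uniformly random simple graph in which every node of group $g$ has $B_{gh}$ neighbors in group $h$, that is, $AZ=ZB$.
- *(A3)* $C=\psi(A)$ for a fixed $\psi:[-d,d]\to[0,\infty)$ with a continuous, nowhere vanishing derivative.

By (A1), $B$ has real eigenvalues $d=\mu_1>\mu_2\ge\dots\ge\mu_G>-d$. We put
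$$\mu=\mu_2,\qquad q=d-1.$$
For two equal groups, $\mu$ is the number of within-group neighbors of a node minus the number of its across-group neighbors.

Condition (A3) covers Gaussian Markov random fields $(tI-A)^{-1}$ with $t>d$ and heat kernels $e^{tA}$ with $t>0$. In an eigenbasis of $A$, the entries of $[C,S]$ are those of $[A,S]$ times difference quotients of $\psi$. Hence
$$\|[C,S]\|_F=\Theta(\|[A,S]\|_F).\tag{2}$$
Every graph with unit row sums has $\|[C,S]\|_F=O(\sqrt N)$ and $\sqrt{R(S)}=O(1/N)$. The regime of interest is therefore $\epsilon\ll\sqrt N$ and $\tau\ll1/N$.

## 3. Graphs That Fit the Same Data

### 3.1 Bias of Non-Backtracking Graphs

Let $A_j$ count the non-backtracking walks of length $j$ between each pair of nodes. Put $n_j=dq^{j-1}$ and $Q_j=A_j/n_j$ for $j\ge1$, and $A_0=Q_0=I$. Each $Q_j$ is symmetric and doubly stochastic. Moreover, $Q_j=\varphi_j(A)$, where
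$$\varphi_0=1,\qquad \varphi_1(x)=x/d,\qquad q\varphi_{j+1}(x)=x\varphi_j(x)-\varphi_{j-1}(x).\tag{3}$$

A mixture $\sum_jw_jQ_j$ commutes with $C$, and its bias is governed by the numbers $\sum_jw_j\varphi_j(\mu_i)$ for $i\ge2$. We call a finitely supported probability vector $(w_j)_{j\ge1}$ *balanced* if all these numbers vanish. Since edge weights are nonnegative, balance requires sign changes.

**Lemma 1.**

*(a) Every real function on a finite subset of $(-\infty,2\sqrt q)$ is a finite nonnegative combination of the $\varphi_j$ with $j\ge2$.*

*(b) For $2\sqrt q\le x\le d$ and $\theta(x)=(x+\sqrt{x^2-4q})/(2q)$, we have $\theta(x)^j\le\varphi_j(x)\le(j+1)\theta(x)^j$ for all $j\ge0$.*

The proof is in Appendix B. Below the threshold, the biases at different distances can cancel. Otherwise they all have the same sign, and a mixture can reduce bias only by moving weight to longer distances. In that case we define
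$$\alpha=-\log_q\theta(\mu)\in(0,1/2],$$
so that walks reaching about $D$ nodes have bias about $D^{-\alpha}$.

### 3.2 Rigidity of Sparse Stationary Graphs

Lemma 1 alone gives no lower bound on $D^*$. For instance, suppose $\mu>0$ and an involutive automorphism $P$ exchanges two equal groups. Then $A+\mu P$ is sparse, commutes with $C$, and has $R_{\rm N}=0$. The next theorem rules out every such alternative. Let $k$ be the largest odd integer with $q^k\le N^{2/9}$.

**Theorem 1.** *Under (A1) and (A2), the following holds w.h.p. For every symmetric $S\ge0$ with zero diagonal, $\|S\|_1=N$ and $\|S\|_0\le N^{21/20}$, there is a probability vector $(w_1,\dots,w_k)$ such that*
$$\Big\|S-\sum_{j=1}^kw_jQ_j\Big\|_1=O\big(\|[A,S]\|_1\log N+N^{1-1/37}\big).$$

The proof is in Appendix E. Commutation says that moving one end of an edge of $S$ along a random walk has the same effect as moving the other end. For edges joining distant nodes, this would require more pairs of parallel paths than a random graph contains. For edges joining nearby nodes, it equates functions of the two ends of a long walk, and expansion forces both functions to be nearly constant. No bound on the maximum degree or on individual weights of $S$ is needed.

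## 4. Sparsest Fair Graphs

### 4.1 Sparsity Threshold

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $\mu<2\sqrt q$, there is a constant $L$ such that $D^*(\epsilon,0)\le L$ w.h.p. whenever $\epsilon\to\infty$, however slowly. If the graph has no cycle of length at most $L$, then $D^*(0,0)\le L$.*

*(ii) If $\mu\ge2\sqrt q$, then w.h.p., for all $\epsilon,\tau\ge0$,*
$$D^*(\epsilon,\tau)=\Omega\Big(\min\Big\{\Big(\frac{N}{\epsilon^2\log^2N}\Big)^{\frac1{1+2\alpha}},\ (N\tau)^{-\frac1\alpha},\ N^{\frac1{20}}\Big\}\Big).\tag{4}$$

*(iii) Let $\mu\ge2\sqrt q$, $\epsilon=N^{(1-\beta)/2+o(1)}$ and $\tau=N^{-1-\rho}$, with $\beta\in(0,1)$ and $\rho\in(0,\infty]$. Put*
$$\gamma=\min\Big\{\frac{\beta}{1+2\alpha},\ \frac{\rho}{\alpha}\Big\}.$$
*Then w.h.p. $D^*(\epsilon,\tau)\le N^{\gamma+o(1)}$. If $\gamma\le1/20$, then w.h.p. $D^*(\epsilon,\tau)=N^{\gamma+o(1)}$.*

The proof is in Appendix F. Without the fairness constraint, $A$ is feasible and the optimum is at most $d$, so the growth in (4) is due to fairness. Unlike the threshold for community detection, this one is one-sided. Negative eigenvalues, which reflect across-group preferences, can always be corrected at bounded degree.

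### 4.2 Optimal Accuracy

Stationarity does not determine scale. We therefore put $\bar S=NS/\|S\|_1$ and measure error by
$$\operatorname{err}(S)=\frac1{2N}\|\bar S-A/d\|_1\in[0,1].$$
Let $w^*$ be the supremum of $w_1$ over balanced vectors, with $w^*=0$ if there are none. It depends only on the eigenvalues of $B$.

**Theorem 3.** *Let Assumption 1 hold, with $\epsilon=N^{(1-\beta)/2+o(1)}$, $\beta\in(0,1)$ and $\tau=o(1/N)$. Fix $0<\eta<\min\{\beta,1/20\}$. W.h.p., every $S$ that is feasible for (1) and has average degree at most $N^\eta$ places at most a fraction $w^*+o(1)$ of its weight on the edges of $A$. Consequently,*
$$\operatorname{err}(S)\ge1-w^*-o(1).$$
*If $\mu\ge2\sqrt q$, then $w^*=0$. If $\mu<2\sqrt q$, then $w^*>0$, and for each fixed $\xi>0$ there is w.h.p. a feasible $S$ of bounded average degree with $R(S)=0$ and $\operatorname{err}(S)\le1-w^*+\xi$.*

The proof is in Appendix G. In particular, in the setting of Theorem 2(iii) with $\gamma<1/20$, every minimizer of (1) has error $1-o(1)$.

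For comparison, the $\ell_1$ lower bounds of Navarro et al. (2025) use only the bias constraint. In this model they are $O(1)$ for $R_{\rm G}$ and $O(\sqrt N)$ for $R_{\rm N}$, while $\|A\|_1=dN$. For sparse estimates, Theorem 3 gives the error as a fraction of the total weight, with the exact constant.

### 4.3 Finitely Many Signals

**Corollary 1.** *Let $\hat C$ be the sample covariance of $M=\lceil N^{1+\beta}\rceil$ independent $\mathcal N(0,C)$ signals, with $\beta\in(0,1)$. In (1), replace $C$ by $\hat C$, restrict edge weights to $[0,1]$, and take $\epsilon=c_1N\sqrt{\log N/M}$ for a constant $c_1>0$. Then the high-probability conclusions of Theorems 2 and 3 hold at this $\epsilon$. In particular, w.h.p.,*
$$D^*(\epsilon,0)=\begin{cases}O(1),&\mu<2\sqrt q,\\[2pt] (M/N)^{1/(1+2\alpha)+o(1)},&\mu\ge2\sqrt q\ \text{ and }\ \beta\le(1+2\alpha)/20.\end{cases}$$

The proof is in Appendix H. This tolerance has the order prescribed by Navarro et al. (2025). Above the threshold, collecting more signals forces the fair estimate to acquire more edges.

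**Remark 1.** The $\ell_1$ relaxation of (1) does not detect the transition. All $S\in\mathcal S$ have $\|S\|_1\ge N$, so every feasible graph with unit row sums solves the relaxation. For $R_{\rm G}$, the normalized complete graph is one of them.

## 5. Worked Examples

Take two equal groups and $d=10$, and give each node $b$ across-group neighbors. Then $\mu=10-2b$, and the threshold is $\mu=6$. The vector $\sigma=z_1-z_2$ satisfies $A_2\sigma=(\mu^2-10)\sigma$ and $A_3\sigma=(\mu^3-19\mu)\sigma$, and $R_{\rm N}(S)=0$ exactly when $S\sigma=0$. The explicit graphs below assume that $A$ has no cycle of length at most six. The last two rows follow from Corollary 1, inside its range.

| $b$ | $\mu$ | Fair explanation | Degree | Weight on true edges |
|---|---|---|---|---|
| 7 | $-4$ | $3A+2A_2$ | 100 | $1/7$ |
| 4 | 2 | $3A+A_2$ | 100 | $1/4$ |
| 3 | 4 | $3A+A_3$ | 820 | $1/28$ |
| 2 | 6 | any minimizer | $(M/N)^{1/2+o(1)}$ | $o(1)$ |
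| 1 | 8 | any minimizer | $(M/N)^{0.78\ldots+o(1)}$ | $o(1)$ |

The loss in the last two rows needs fairness, sparsity and stationarity together. Without stationarity, reweighting the true edges gives $R_{\rm N}=0$ with error $\mu/(2d)$. Without sparsity, $A+\mu(\mathbf 1\mathbf 1^\top-\sigma\sigma^\top)/N$ commutes with $C$ and has $R_{\rm N}=0$, with error at most $\mu/(d+\mu)$. Both errors are below $1/2$.

## 6. Conclusion

In the regular block model, stationary data admit a fair explanation of bounded degree exactly when homophily is below the Kesten–Stigum threshold. Our exponent above the threshold is proved sharp only for degrees up to $N^{1/20}$, a constant we have not optimized. Whether it remains sharp for all degrees is open. Our arguments also use regularity, and they do not cover block models with fluctuating degrees.

## Appendix A. Auxiliary Results

Distances are measured in the graph $A$. A node is *tree-like* if its ball of radius $2k$ induces a tree. Recall that $q^k=\Theta(N^{2/9})$, and put
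$$\Delta=N^{1/12},\qquad \Lambda=\Delta q^{k/2}\log^2N.$$

**Lemma 2.**

*(a) There is a constant $c>0$ such that, w.h.p., $A$ has operator norm at most $(1-c)d$ on $\mathbf 1^\perp$.*

*(b) W.h.p., all but $N^{9/10}$ nodes are tree-like.*

*(c) $\mathbb E\operatorname{tr}Q_j=O(j^2)$ for $1\le j\le\log^2N$.*

Call a set $F$ of ordered pairs of tree-like nodes *thin* if each node occurs at most $\Delta$ times in each coordinate. A *rectangle* in $F$ is a set $\{(x,y),(x',y')\}\subseteq F$ with $\operatorname{dist}(x,x')=\operatorname{dist}(y,y')=k$. Its *sides* are the unique geodesics from $x$ to $x'$ and from $y$ to $y'$. It is *proper* if its sides share no node.

**Lemma 3.** *W.h.p., every thin set $F$ contains at most $\Lambda|F|$ proper rectangles.*

**Lemma 4.**

*(a) Every matrix $S$ satisfies $\|[Q_k,S]\|_1\le k\|[A,S]\|_1$.*

*(b) On the infinite $d$-regular tree, $\|Q_kf\|_1\ge\|f\|_1/3$ for every finitely supported real function $f$.*

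**Lemma 5.** *Suppose the bound in Lemma 2(a) holds. Take a uniformly random non-backtracking walk of a given length, and let $(u,v)$ be its edge at a given position other than the first or last. If $f_1$ is a function of the walk up to $u$, and $f_2$ is a function of the walk from $v$ onward, then*
$$\mathbb E|f_1-\mathbb Ef_2|=O(\mathbb E|f_1-f_2|).$$

Let $\zeta=0$ if $R=R_{\rm N}$ and $\zeta=1/(N-1)$ if $R=R_{\rm G}$. Define
$$\Pi=(1+\zeta)\mathbf 1\pi^\top-\zeta I.$$
For $i\ge2$, fix an eigenvector $\phi_i$ of $B$ for $\mu_i$ with $\sum_g\pi_g\phi_{i,g}^2=1$, and put $\sigma_i=Z\phi_i$. Then $A\sigma_i=\mu_i\sigma_i$, $\mathbf 1^\top\sigma_i=0$, $\|\sigma_i\|_2^2=N$ and $\|\sigma_i\|_\infty=O(1)$.

**Lemma 6.** *Let $S\ge0$ be symmetric with zero diagonal.*

*(a) If $\|S\|_1=N$, then $|\sigma_i^\top S\sigma_i|=O(N^2\sqrt{R(S)}+1)$ for $i\ge2$.*

*(b) If $SZ=ZK$, then $\sqrt{R(S)}=O(\|K-\Pi\|_1/N)$.*

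**Lemma 7.** *Let $W\ge0$ be symmetric with $\operatorname{tr}W=o(N)$ and $WZ=ZK$, where $K$ has unit row sums and diagonal entries bounded away from zero. Then some $S\in\mathcal S$ satisfies $SZ=ZK$, $\|S\|_0\le5\|W\|_0$ and $\|S-W\|_1\le4\operatorname{tr}W$.*

## Appendix B. Proof of Lemma 1

(a) Let $\mathcal X$ be the finite set. Suppose the convex cone generated by the vectors $(\varphi_j(x))_{x\in\mathcal X}$, $j\ge2$, is not the whole space. Then it lies in a closed half-space, so some $y\ne0$ has $b_j:=\sum_xy_x\varphi_j(x)\ge0$ for all $j\ge2$. By (3),
$$\sum_{j\ge0}\varphi_j(x)z^j=\frac{q-xz/d}{q-xz+z^2}.$$
This function has at least one pole, and each pole satisfies $z+q/z=x$. Different values of $x$ thus give different poles, and no pole is a positive real because $x<2\sqrt q$.

Hence $\sum_{j\ge2}b_jz^j$ has a finite radius of convergence and no singularity on the positive axis. This contradicts Pringsheim's theorem, which states that a power series with nonnegative coefficients and finite radius of convergence $r>0$ is singular at $z=r$.

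(b) The characteristic roots of (3) are $\theta=\theta(x)\le1$ and $\theta'=1/(q\theta)\le\theta$. Therefore $\varphi_{j+1}-\theta\varphi_j=(\theta')^j(\varphi_1-\theta)$, where $\varphi_1-\theta=(1/\theta-\theta)/d\in[0,\theta]$. So $\theta\varphi_j\le\varphi_{j+1}\le\theta\varphi_j+\theta^{j+1}$, and the claim follows by induction. ∎

## Appendix C. Proofs of Lemmas 2 and 3

We use the configuration model. Each node of group $g$ receives $B_{gh}$ labeled half-edges of type $(g,h)$. These are matched uniformly with those of type $(h,g)$, independently for each pair $\{g,h\}$. With fixed degrees, each regular or bipartite block is simple with probability bounded away from zero (Janson, 2014). Conditioning on simplicity gives (A2), and it increases probabilities and nonnegative expectations by at most a constant factor. While only $o(N)$ edges have been exposed, two given free half-edges are matched with conditional probability $O(1/N)$.

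**Proof of Lemma 2.** (a) The range of $Z$ and its orthogonal complement are invariant under $A$. On the former, the eigenvalues are the $\mu_i$. For $x$ in the latter, with restriction $x_g$ to group $g$,
$$|x^\top Ax|\le\sum_{g,h}\sqrt{B_{gh}B_{hg}}\,\|x_g\|_2\|x_h\|_2.$$
The coefficient matrix is irreducible and similar to $B$, so its spectral radius is $d$.

Friedman (2008) shows that, for fixed $d'\ge3$, the nontrivial eigenvalues of a uniform $d'$-regular graph have modulus at most $2\sqrt{d'-1}+o(1)$ w.h.p. We may thus replace the $(1,1)$ coefficient by a constant smaller than $B_{11}$. By Perron–Frobenius, this strictly lowers the spectral radius.

(b) Exploring a ball of radius $2k$ involves $O(q^{2k})$ half-edges, so it reveals a cycle with probability $O(q^{4k}/N)=O(N^{-1/9})$. Apply Markov's inequality.

(c) Expose edges along a random non-backtracking walk. Until it revisits a node, each of its first $j$ steps does so with probability $O(j/N)$. Hence $\mathbb E(Q_j)_{xx}=O(j^2/N)$. ∎

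**Proof of Lemma 3.** Write $k=2m+1$, so that every side has a middle edge. A *witness* of size $v$ consists of $v$ pairs of nodes and $5v$ rectangles among them, such that the middle edge of each of the $10v$ sides lies on no other side. We show that a violation of the lemma yields a witness with $1\le v\le N^{9/10}$, and that such witnesses are unlikely.

*Extracting a witness.* Suppose a thin set $F$ has more than $\Lambda|F|$ proper rectangles. Keep each element of $F$ independently with probability $p=20/\Lambda$, and keep a proper rectangle when both of its elements are kept. Call a kept rectangle *spoiled* if one of its sides contains a middle edge of another kept rectangle.

If a given rectangle is spoiled, then some third element of $F$ is kept and has a coordinate within distance $m$ of its sides. Since $F$ is thin, there are $O(kq^m\Delta)$ candidates for this element. So the conditional probability that a kept rectangle is spoiled is $O(kq^m\Delta p)=O(1/\log N)\le1/2$.

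Let $v$ count the kept elements and $e$ the kept, unspoiled rectangles. Then
$$\mathbb E[e-5v]\ge\tfrac12p^2\Lambda|F|-5p|F|=5p|F|\ge1/N.$$
Also, $\mathbb Ev\le pN\Delta=O(N^{8/9})$, so Chernoff's bound gives $\mathbb P(v>N^{9/10})\le2^{-N^{9/10}}$. As $e\le N^4$, some outcome has $e>5v$ and $v\le N^{9/10}$. Any $5v$ of its unspoiled rectangles form a witness, since the two sides of a proper rectangle are disjoint.

*Counting witnesses.* A witness of size $v$ is described by three pieces of data:

- its list of pairs, in at most $N^{2v}$ ways;
- its set of rectangles, in at most $\binom{v(v-1)/2}{5v}\le v^{5v}$ ways;
- for each of the $20v$ ends of sides, the $m+1$ half-edges through which the side leaves successive nodes, up to its middle edge. Each half-edge after the first is specified by its rank among the $q$ non-backtracking choices, so there are at most $dq^m$ possibilities per end.

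Fix a description, and follow the first $m$ instructions from each end. This exposes at most $20vm=o(N)$ edges and identifies $20v$ final half-edges. If the description is that of a witness, no middle edge has been exposed. The final half-edges are then distinct and free, and they must be matched in $10v$ prescribed pairs. This has conditional probability $O(1/N)^{10v}$. Using $v\le N$, the probability that a witness exists is at most
$$\sum_{v\ge1}O\big(N^2\cdot N^5\cdot q^{10k}\cdot N^{-10}\big)^v=\sum_{v\ge1}O(N^{-7/9})^v=o(1).\qquad∎$$

## Appendix D. Proofs of Lemmas 4–7

**Proof of Lemma 4.** (a) Put $E_j=[Q_j,S]$. By (3),
$$E_0=0,\qquad E_1=[A,S]/d,\qquad qE_{j+1}=AE_j-E_{j-1}+[A,S]Q_j.$$
The matrices $U_j=q^{-j}(A_j+A_{j-2}+\cdots)$ satisfy $U_0=I$, $U_1=A/q$ and $qU_{j+1}=AU_j-U_{j-1}$. They are symmetric and nonnegative, with row sums $1+q^{-1}+\dots+q^{-j}\le2$. Solving the recurrence gives
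$$E_k=U_{k-1}E_1+\frac1q\sum_{j=1}^{k-1}U_{k-1-j}[A,S]Q_j.$$
Hence $\|E_k\|_1\le(2k/q)\|[A,S]\|_1\le k\|[A,S]\|_1$.

(b) This is a unique-neighbor argument in the spirit of Berinde et al. (2008). Orient the tree so that each node has one parent and $q$ children. A non-backtracking walk that first moves to a child keeps descending, so its endpoint determines its starting point. These walks contribute a function of norm exactly $(q/d)\|f\|_1$ to $Q_kf$. The other walks contribute norm at most $\|f\|_1/d$. Finally, $(q-1)/d\ge1/3$. ∎

**Proof of Lemma 5.** Let $\xi=\mathbb E|f_1-f_2|$. The two parts of the walk are independent given $(u,v)$. By the triangle inequality, two copies of $f_1$ drawn independently given $(u,v)$ satisfy $\mathbb E|f_1-f_1'|\le2\xi$.

Any two walks arriving at $u$ are compatible with at least $d-2$ choices of $v$. Drawing the copies independently given only $u$ therefore multiplies the probability of each pair of walks by at most $q^2/(d(d-2))\le4/3$. With $\bar f_1(u)=\mathbb E[f_1\mid u]$, it follows that $\mathbb E|f_1-\bar f_1(u)|\le3\xi$. The same holds for $\bar f_2(v)=\mathbb E[f_2\mid v]$, so
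$$\mathbb E|\bar f_1(u)-\bar f_2(v)|\le7\xi.$$

The edge $(u,v)$ is uniform. For node sets $U,V$ with densities $p_1,p_2$, the spectral bound gives
$$\mathbb P(u\in U,\,v\in V)\le p_1p_2+(1-c)\sqrt{p_1(1-p_1)p_2(1-p_2)}.$$
Let $v'$ be an independent uniform node. The inequality of arithmetic and geometric means yields
$$\mathbb E|1_U(u)-1_V(v)|\ge c\,[p_1(1-p_2)+p_2(1-p_1)]=c\,\mathbb E|1_U(u)-1_V(v')|.$$
Integrating over the level sets $U=\{\bar f_1>t\}$ and $V=\{\bar f_2>t\}$ gives $\mathbb E|\bar f_1(u)-\bar f_2(v')|\le7\xi/c$. By Jensen's inequality, $\mathbb E|f_1-\mathbb Ef_2|\le(3+7/c)\xi$. ∎

**Proof of Lemma 6.** (a) For $R_{\rm G}$, the symmetry $a_{gh}=a_{hg}$ shows that every $a_{gh}$ is within $O(\sqrt{R_{\rm G}})$ of $a_{11}=O(1/N)$. Thus
$$\sigma_i^\top S\sigma_i=a_{11}\,\sigma_i^\top(\mathbf 1\mathbf 1^\top-I)\sigma_i+O(N^2\sqrt{R_{\rm G}})=O(1+N^2\sqrt{R_{\rm G}}).$$
For $R_{\rm N}$, let $\bar u$ be the mean of the $u_g$. The $g$-th vector in the definition of $R_{\rm N}$ is $\frac{G}{G-1}S(u_g-\bar u)$, so $\|S(u_g-\bar u)\|_2=O(\sqrt{NR_{\rm N}})$. Since $\sigma_i=\sum_gN_g\phi_{i,g}(u_g-\bar u)$, we get $\|S\sigma_i\|_2=O(N^{3/2}\sqrt{R_{\rm N}})$. Now apply Cauchy–Schwarz.

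(b) On group $g$, the entries of $Su_h$ equal $K_{gh}/N_h$, while $a_{gh}=K_{gh}/(N_h-1_{\{g=h\}})$. When $K=\Pi$, the former all equal $1/N$ if $\zeta=0$, and the latter all equal $1/(N-1)$ if $\zeta=1/(N-1)$. The claim follows because these quantities are linear in $K$ with coefficients $O(1/N)$. ∎

**Proof of Lemma 7.** Take a node $x$ with a loop. Choose an off-diagonal edge $\{u,v\}$ inside its group that avoids $x$ and still has some of its original weight. Remove weight $2t$ from the loop and $t$ from $\{u,v\}$, and add $t$ to each of $\{x,u\}$ and $\{x,v\}$. Here $t$ is chosen to exhaust either the loop or the original weight of $\{u,v\}$. This move preserves $WZ$ and has $\ell_1$ cost $8t$.

A suitable edge always exists. The group starts with off-diagonal weight $\Omega(N)$, the edges at $x$ carry weight at most one, and only $o(N)$ is ever consumed. Each move exhausts an original entry and creates at most four entries. Repeating until no loop remains proves the lemma. ∎

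## Appendix E. Proof of Theorem 1

Assume the conclusions of Lemmas 2(a), 2(b) and 3. Put
$$\delta=\frac{\log N}{N}\|[A,S]\|_1+N^{-1/37}.$$
We approximate $S$ to within $O(\delta N)$ in four steps.

**Step 1: removing hubs and cycles.** Let $s=S\mathbf 1$. Then $\|Q_1s-s\|_1=\|[Q_1,S]\mathbf 1\|_1\le\|[A,S]\|_1$. For some $t=O(\log N)$, Lemma 2(a) gives $\|Q_1^ts-\mathbf 1\|_1\le N^{3/2}(1-c)^t\le1$. By telescoping,
$$\|s-\mathbf 1\|_1\le t\|[A,S]\|_1+1=O(\delta N).$$

Let $X$ consist of the nodes that are not tree-like or whose row of $S$ has more than $\Delta$ nonzero entries. Then $|X|\le N^{9/10}+N^{29/30}=O(\delta N)$. Obtain $S'$ from $S$ by setting the rows and columns in $X$ to zero. We have
$$\|S-S'\|_1\le2|X|+2\|s-\mathbf 1\|_1=O(\delta N).$$
By Lemma 4(a), it follows that $\|[Q_k,S']\|_1=O(\delta N)$.

**Step 2: distant pairs carry little weight.** Write $S'=T+T'$, where $T$ keeps the entries at distance at most $k-3$ and $T'$ keeps the others, which we call *far*. Entrywise, $0\le Q_kT'\le Q_kS'\le S'Q_k+|[Q_k,S']|$. Therefore
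$$\|T'\|_1=\|Q_kT'\|_1\le\sum_{x',y}\min\{(Q_kT')_{x'y},(S'Q_k)_{x'y}\}+O(\delta N).\tag{5}$$
Since $S'$ is supported on tree-like nodes,
$$(Q_kT')_{x'y}=\frac1{n_k}\sum_{x:\,\operatorname{dist}(x,x')=k}T'_{xy},\qquad (S'Q_k)_{x'y}=\frac1{n_k}\sum_{y':\,\operatorname{dist}(y,y')=k}S'_{x'y'}.$$

The sets $F_t=\{(x,y):S'_{xy}>t\}$ are thin for $t\ge0$. Let $\nu(t)$ count the ordered rectangles $((x,y),(x',y'))$ in $F_t$ with $(x,y)$ far. For nonnegative numbers, $\min\{\sum_ia_i,\sum_jb_j\}\le\sum_{i,j}\min\{a_i,b_j\}$. So the sum in (5) is at most $n_k^{-1}\int_0^\infty\nu(t)\,dt$.

Proper rectangles contribute at most $2\Lambda|F_t|$ to $\nu(t)$, by Lemma 3. For the others, fix a far pair $(x,y)$ and suppose the sides meet at $z$. Their portions from $x$ and $y$ to $z$ lie in the tree of radius $2k$ around $x$. The geodesic from $x$ to $y$ is then the union of initial segments of the two sides, so one side follows it for at least $(k-3)/2$ steps. This leaves $O(q^{k/2})$ choices for the endpoint of that side, and then at most $\Delta$ choices for the other coordinate of $(x',y')$.

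Hence $\nu(t)=O(\Lambda|F_t|)$. Since $\int_0^\infty|F_t|\,dt\le N$ and $\Lambda/n_k=O(N^{-1/36}\log^2N)=O(\delta)$, we conclude that
$$\|T'\|_1=O(\delta N),\qquad \|[Q_k,T]\|_1=O(\delta N).\tag{6}$$

**Step 3: the entries of $TQ_k$ depend almost only on distance.** For a non-backtracking walk $P=(x_0,\dots,x_\ell)$ with $3\le\ell\le2k-3$, set
$$f_1(P)=(TQ_k)_{x_0x_\ell},\qquad f_2(P)=(Q_kT)_{x_0x_\ell}.$$
We claim that, for fixed $\ell$, the function $f_1$ depends only on the first $i_\ell+1$ edges of $P$, where $i_\ell=\lfloor(\ell-3)/2\rfloor$.

If $x_0\in X$, then $f_1=0$. Otherwise we may compute in the tree around $x_0$, where $n_kf_1$ is the sum of $T_{x_0u}$ over nodes $u$ at distance $k$ from $x_\ell$. If the geodesic from $x_0$ to $u$ shares exactly $i$ edges with $P$, this condition reads $\operatorname{dist}(x_0,u)+\ell-2i=k$. Only nodes with $\operatorname{dist}(x_0,u)\le k-3$ contribute, which forces $i\le i_\ell$. The first $i_\ell+1$ edges determine $\min\{i,i_\ell+1\}$, so the claim follows.

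By symmetry, $f_2$ depends only on the last $i_\ell+1$ edges. At least one edge separates the two portions, so Lemma 5 applies. With $c_\ell$ the mean of $f_2$ over walks of length $\ell$, we obtain
$$\sum_\ell\sum_P|f_1(P)-c_\ell|=O\Big(\sum_\ell\sum_P|f_1(P)-f_2(P)|\Big)=O(\|[Q_k,T]\|_1)=O(\delta N).\tag{7}$$
For the second bound, note that a walk with $f_1\ne f_2$ has a tree-like end. It is thus the only non-backtracking walk of length at most $2k$ between its ends, and no entry of $[Q_k,T]$ is counted twice.

**Step 4: the same holds for $T$.** For each $x\notin X$, identify its ball of radius $2k$ with the ball around a fixed root of the $d$-regular tree. Row $x$ of $T$ becomes a function $t_x$ on the tree. Row $x$ of $TQ_k$ becomes $Q_kt_x$, which is supported at depths $3,\dots,2k-3$. Let $\chi$ equal $c_\ell$ at each such depth $\ell$ and zero elsewhere, and put $\xi_x=\|Q_kt_x-\chi\|_1$. By (7), $\sum_{x\notin X}\xi_x=O(\delta N)$.

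Choose $x^*\notin X$ minimizing $\xi_x$, and let $\bar t$ be the average of $t_{x^*}$ over the root-preserving automorphisms of the ball. This averaging commutes with $Q_k$ and fixes $\chi$, so $\|Q_k\bar t-\chi\|_1\le\xi_{x^*}$. Lemma 4(b) gives
$$\|t_x-\bar t\|_1\le3(\xi_x+\xi_{x^*})\le6\xi_x.$$

Let $w_j\ge0$ be the mass of $\bar t$ at depth $j$. We have $w_0=0$, because $S$ has zero diagonal. For $x\notin X$, row $x$ of $W=\sum_jw_jQ_j$ is exactly $\bar t$. So $T$ and $W$ differ by $O(\delta N)$ in total on these rows.

As $\|T\|_1=N-O(\delta N)$ and $|X|=O(N^{29/30})$, this implies $\sum_jw_j=1+O(\delta)$. The rows of $W$ in $X$ then have total mass $O(\delta N)$, and replacing $w$ by a probability vector costs another $O(\delta N)$. Together with Step 1 and (6), this proves the theorem. ∎

## Appendix F. Proof of Theorem 2

For a polynomial $f$, we have $f(A)Z=Zf(B)$. The matrix $B$ is diagonalizable, and its spectral projection for $d$ is $\mathbf 1\pi^\top$. So $f(B)=\Pi$ whenever $f(d)=1$ and $f(\mu_i)=-\zeta$ for all $i\ge2$. Note also that $\varphi_j(d)=1$ for all $j$.

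**Part (i).** Apply Lemma 1(a) to the function $-\varphi_1$ on $\{\mu_2,\dots,\mu_G\}$. After normalizing, we obtain a balanced vector $w$ with $w_1>0$. Put $f_0=\sum_jw_j\varphi_j$. The same lemma gives a nonnegative combination $f_1$ of the $\varphi_j$, $j\ge2$, that equals $-1$ on this set. Then
$$f=(1-\zeta f_1(d))f_0+\zeta f_1\tag{8}$$
is a convex combination of finitely many fixed $\varphi_j$ with $j\ge1$, and $f(B)=\Pi$.

If the graph has no cycle of length at most $\deg f$, then $f(A)$ has zero diagonal. It lies in $\mathcal S$, has bounded degree, commutes with $C$, and has zero bias by Lemma 6(b).

In general, $\mathbb E\operatorname{tr}f(A)=O(1)$ by Lemma 2(c). Lemma 7 then gives, w.h.p., a graph $S$ with $O(N)$ edges and zero bias such that
$$\|[C,S]\|_F=O(\|S-f(A)\|_1)=O(\operatorname{tr}f(A)).$$
This is at most $\epsilon$ w.h.p. when $\epsilon\to\infty$.

**Part (ii).** Let $S$ be feasible with average degree $D\le N^{1/20}$. Note that $D\ge1$. Since $\|S\|_1\ge N$, the rescaled matrix $\bar S$ also satisfies $\|[C,\bar S]\|_F\le\epsilon$ and $R(\bar S)\le\tau^2$. The commutator $[A,\bar S]$ has at most $2dDN$ nonzero entries, so (2) gives $\|[A,\bar S]\|_1=O(\epsilon\sqrt{DN})$. Put
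$$\delta=\epsilon\sqrt{D/N}\,\log N+N^{-1/37}.$$
Theorem 1 provides a mixture $W=\sum_{j\le k}w_jQ_j$ close to $\bar S$. As $\sigma_i^\top W\sigma_i=N\sum_jw_j\varphi_j(\mu_i)$, Lemma 6(a) yields
$$\|\bar S-W\|_1=O(\delta N),\qquad \Big|\sum_jw_j\varphi_j(\mu_i)\Big|=O(\delta+N\tau)\quad(i\ge2).\tag{9}$$
So far we have not used the value of $\mu$.

In tree-like rows, the entries of $Q_j$ are at most $1/n_j$. Hence if $n_j>4D$, the mass of $Q_j$ on the support of $S$ is at most $N/4+N^{9/10}$. By (9), the mass of $W$ on that support is $N-O(\delta N)$. If $\delta$ is below a small constant, it follows that $\sum_{j:\,n_j\le4D}w_j\ge1/2$.

By Lemma 1(b), every $\varphi_j(\mu)$ is positive, and $\varphi_j(\mu)\ge q^{-\alpha j}\ge(4D)^{-\alpha}$ when $n_j\le4D$. Then (9) gives
$$D^{-\alpha}=O\big(\epsilon\sqrt{D/N}\,\log N+N\tau+N^{-1/37}\big).$$
This also holds trivially when $\delta$ is not small. The last term can be dropped, because $D^{-\alpha}\ge N^{-1/40}$. One of the other two terms is then $\Omega(D^{-\alpha})$, and solving for $D$ proves (4).

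**Part (iii).** Let $D=N^{\gamma+o(1)}$, to be chosen below, be such that every $\pi_gD$ is an integer. Put $j=\lfloor\log_qD\rfloor$. By Lemma 1(a), some fixed convex combination $f_0$ of the $\varphi_\ell$ vanishes at every $\mu_i<2\sqrt q$. If there is no such $\mu_i$, take $f_0=\varphi_1$. Set $f=f_0\varphi_j$.

The matrix $f(A)$ is symmetric and doubly stochastic, with $O(D)$ nonzero entries per row. Since $\theta(x)$ increases with $x$, Lemma 1(b) gives
$$\|f(B)-\Pi\|_1=O(D^{-\alpha}\log N).\tag{10}$$
By (3), $f$ is a linear combination of the $\varphi_\ell$ with $|\ell-j|=O(1)$, and the coefficients are bounded. So $\operatorname{tr}f(A)\le\log^3N$ w.h.p., by Lemma 2(c).

*Case $\gamma=\rho/\alpha$.* Apply Lemma 7 to $f(A)$. The resulting graph has average degree $O(D)$ and $\|[C,S]\|_F=O(\log^3N)\le\epsilon$. By Lemma 6(b) and (10), $N\sqrt{R(S)}=O(D^{-\alpha}\log N)$. It is therefore feasible for a suitable $D=N^{\gamma+o(1)}$.

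*Case $\gamma=\beta/(1+2\alpha)$.* Let $t=c_2D^{-\alpha}\log N$ and $K=(1+t)\Pi-f(B)$. For a large constant $c_2$, (10) shows that the entries of $K$ are nonnegative and $O(t)$. Also, $\pi_gK_{gh}=\pi_hK_{hg}$.

Take any simple graph in which each node has $\pi_hD$ neighbors in every group $h$. It can be assembled from regular and biregular blocks. Give its edges between groups $g$ and $h$ the weight $K_{gh}/(\pi_hD)$. The resulting matrix $H$ is symmetric, with $HZ=ZK$ and $\|H\|_F=O(t\sqrt{N/D})$.

The matrix $W=(f(A)+H)/(1+t)$ satisfies $WZ=Z\Pi$. Lemmas 7 and 6(b) give a graph $S$ with average degree $O(D)$, zero bias, and
$$\|[C,S]\|_F=O\big(\sqrt N\,D^{-1/2-\alpha}\log N+\log^3N\big).$$
It is feasible for a suitable $D=N^{\gamma+o(1)}$.

In both cases, (4) supplies the matching lower bound when $\gamma\le1/20$. ∎

## Appendix G. Proof of Theorem 3

Since $\eta<\beta$, we have $\delta+N\tau=o(1)$ in (9). In tree-like rows, the matrices $Q_2,\dots,Q_k$ vanish on the edges of $A$. So the fraction of the weight of $S$ on those edges is at most $w_1+o(1)$. Because $\operatorname{err}(S)$ is a total variation distance, it is at least $1-w_1-o(1)$. It remains to bound $w_1$.

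If $\mu\ge2\sqrt q$, every $\varphi_j(\mu)$ is positive. No balanced vector exists, so $w^*=0$, and (9) gives $w_1\mu/d=o(1)$.

If $\mu<2\sqrt q$, apply Lemma 1(a) to plus and minus the indicator of each point of $\{\mu_2,\dots,\mu_G\}$. Using these finitely many fixed combinations, we can cancel the residuals in (9) by adding nonnegative weights of total mass $o(1)$ at indices $j\ge2$. Normalizing gives a balanced vector, so $w_1\le w^*+o(1)$.

Finally, the proof of Theorem 2(i) shows that $w^*>0$ in this case. Start the construction (8) from a balanced vector with $w_1>w^*-\xi/2$. Then $\|f(A)-Q_1\|_1\le2(1-w_1+o(1))N$. W.h.p., Lemma 7 changes $f(A)$ by $o(N)$ in $\ell_1$ norm, which gives the required graph. ∎

## Appendix H. Proof of Corollary 1

For $M\ge N$ Gaussian samples, $\hat C-C$ has operator norm $O(\sqrt{N/M})$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.6.1). If $S\in\mathcal S$ has weights at most one, then so does $\bar S$, and $\|\bar S\|_F^2\le\|\bar S\|_1=N$. Uniformly over such $S$,
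$$\|[\hat C-C,\bar S]\|_F=O(N/\sqrt M)=o(\epsilon).$$

Our lower bounds use the commutation constraint only through $\|[C,\bar S]\|_F=O(\epsilon)$, which therefore still holds. Our constructions have unit row sums, so they satisfy $S=\bar S$ and have weights at most one. Carrying them out with tolerance $\epsilon/2$ makes them feasible for $\hat C$. Finally, $\epsilon=N^{(1-\beta)/2+o(1)}$, as Theorems 2 and 3 require. ∎
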